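\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\mass}{mass}

\title{Size versus Depth in Branch-and-Bound Trees:\\
Supercritical Trade-offs for General Disjunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every infeasible 0/1 program in $n$ variables has a branch-and-bound (BB) tree
of depth at most $n$ that certifies infeasibility. We show that a \emph{small}
tree may have to be far deeper, and indeed deeper than any given polynomial in
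the input size. For every constant $c$, we construct infeasible pure 0/1
programs with $n$ variables and at most $n^5$ constraints that have LP-based BB
trees of polynomial size, while every such tree of depth at most $n^c$ has
$2^{\Omega(n^{1/26})}$ nodes. The lower bound allows general disjunctions with
arbitrary coefficients. For another choice of parameters, every smallest tree
has depth $2^{n^{\Omega(1)}}$. Up to a logarithmic factor in the exponent, the
trade-off persists if the depth is free and we only limit the number of added
inequalities kept in each linear program. In particular, for every $c$ there
are formulas with at most $n^5$ clauses and polynomial-length resolution
refutations for which every resolution, cutting planes or split cut refutation
in space $n^c$ has length $2^{\Omega(n^{1/26}/\log n)}$.
\end{abstract}

\section{Introduction}

Consider a pure 0/1 integer program with linear relaxation
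$\PP\subseteq[0,1]^n$, and suppose that we want to certify
\begin{equation}\label{eqIP}
\PP\cap\ZZ^n=\emptyset .
\end{equation}
Certifying a dual bound is the same task once an objective cutoff has been
added to $\PP$. A {\bf branch-and-bound (BB) tree} proves~\eqref{eqIP} by
recursively applying disjunctions
$(\bpi^\top\xx\le\pi_0)\lor(\bpi^\top\xx\ge\pi_0+1)$, with $\bpi\in\ZZ^n$ and
$\pi_0\in\ZZ$, until every piece is empty. Such a certificate has two costs.
Its size is the number of linear programs, and its depth is the largest number
of inequalities that branching adds to one of them.

Variable disjunctions always achieve depth $n$, but possibly with exponential
size. Mu\~noz, Paat and Xavier~\cite{MPX} proposed to take such a tree and
compress it afterwards using general disjunctions. Their operations never make
a tree deeper. They contrast compression with balancing, which reduces the
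depth at some cost in size. Behind both tasks lies the same question:
\emph{if a 0/1 program has a small BB tree, does it have one that is reasonably
small and reasonably shallow at the same time?} Depth $n$ is always available,
and an empty leaf is certified by $n+1$ of its inequalities. So one may expect
that depth $n^2$, or at least depth quadratic in the input size, leaves enough
room.

We prove that no fixed polynomial leaves enough room, even if the size may grow
from polynomial to $2^{n^{\varepsilon}}$ for a small fixed $\varepsilon>0$. On
our instances, any method that turns a variable branching tree into a small
tree must make it much deeper, whatever operations and however much computation
it uses.

\medskip
\noindent{\bf Related work.}
BB trees with general disjunctions are also known as stabbing planes
proofs~\cite{SP}. Exponential lower bounds on their size appear
in~\cite{DT,DDM} for polytopes with exponentially many facets. Gl\"aser and
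Pfetsch~\cite{GP} prove a bound of $2^{n^{\Omega(1)}}$ for compact 0/1
programs. Those programs have no small tree at any depth. Theorem~2
of~\cite{MPX} gives a particular tree that the two operations studied there
cannot compress to subexponential size, although a tree with seven nodes
exists. Beame et al.~\cite{SP} prove depth lower bounds that are linear up to
polylogarithmic factors, and conclude that trees cannot always be balanced. No
bound on depth alone can exceed $n$.

A trade-off is called \emph{supercritical} if keeping one resource small pushes
another beyond its worst-case upper bound. Following Razborov~\cite{Raz16},
Fleming, Pitassi and Robere~\cite{FPR} proved size--depth trade-offs for
resolution and cutting planes in which the depth exceeds the number of
variables. De Rezende et al.~\cite{dRFJNP} and G\"o\"os et al.~\cite{GMRS}
obtained trade-offs in which it exceeds the size of the formula. These results
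do not transfer to BB trees, because the translation of trees into cutting
planes proofs in~\cite{FGIPRTW} does not preserve depth. We know of no earlier
supercritical size--depth trade-off for general disjunctions, even in the
weaker sense.

Trade-offs between length and space with an exponential loss are known for
resolution~\cite{BN} and cutting planes~\cite{dRNV} when the space is smaller
than the formula. For larger space, Beame, Beck and Impagliazzo~\cite{BBI} and
Beck, Nordstr\"om and Tang~\cite{BNT} prove resolution trade-offs in which the
loss is superpolynomial but at most quasi-polynomial. See~\cite{BeN} for
supercritical trade-offs between space and width.

Our lower bound uses tools from lifting with the indexing function~\cite{RM}.
These are density restoration~\cite{GPW}, the removal of exceptional rows and
columns~\cite{GGKS,GKPW}, the full range lemma of~\cite{LMMPZ}, and a median
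argument for real comparisons~\cite{BEGJ}. We prove the forms that we need. Our
instances borrow the idea of computing on secret shares from private
circuits~\cite{ISW}, and hiding by a cyclic shift is familiar from card
protocols~\cite{dB}.

\medskip
\noindent{\bf Contributions.}
Section~\ref{secResults} states our results. Theorem~\ref{thMain} is the
trade-off between size and depth. Theorem~\ref{thRows} extends it to trees of
any depth that keep their linear programs small by discarding inequalities.
This gives a trade-off between polynomial length and length
$2^{n^{\Omega(1)}}$ for any polynomial space bound, which to our knowledge is
new even for resolution.

The proof has two parts. Section~\ref{secLift} reduces lower bounds for shallow
trees to an adversary argument on a constraint system. The point is that a
shallow tree can only exploit assignments to a few variables at a time.
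Section~\ref{secConstruction} builds a system in which such assignments reveal
nothing, while assignments to a constant factor more variables suffice for a
short refutation. Section~\ref{secRows} proves Theorem~\ref{thRows}.

\section{Size, depth and the main results}\label{secResults}

Each node $v$ of a BB tree $T$ for $\PP$ has a polyhedron $\QQ(v)$, which is
$\PP$ at the root. At an internal node we choose a {\bf branching direction}
$\bpi\in\ZZ^n$ and $\pi_0\in\ZZ$. The polyhedra of the two children arise from
$\QQ(v)$ by adding the {\bf branching inequalities} $\bpi^\top\xx\le\pi_0$ and
$\bpi^\top\xx\ge\pi_0+1$, respectively. We call $T$ a {\bf refutation} of $\PP$
if $\QQ(v)=\emptyset$ at every leaf. The {\bf size} $|T|$ is the number of
nodes, and the {\bf depth} is the largest number of edges on a path from the
root to a leaf. We write $[k]:=\{1,\dots,k\}$, and logarithms have base two.

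We identify a clause with the inequality stating that its literals, $x_i$ or
$1-x_i$, sum to at least one. A {\bf clausal polytope} is the set of points of
$[0,1]^n$ that satisfy a given list of clauses.

\begin{theorem}\label{thMain}
There is a constant $h_0$ such that for all integers $w\ge1$ and $h\ge h_0$
there is an explicit clausal polytope $\PP_{h,w}\subseteq[0,1]^n$, with
$n=\Theta((hw)^{26})$ and at most $n^5$ clauses, for which the following hold.
\begin{enumerate}
\item $\PP_{h,w}$ has a refutation of size at most $n^{12w}$ whose directions
lie in $\{-1,0,1\}^n$ and have at most $8w+4$ nonzero entries. Its clauses also
have a resolution refutation of length at most $n^{12w}$.
\item Every refutation of $\PP_{h,w}$ of depth at most $n^{w/4}$ has size
greater than $2^{h/6-7}$.
\end{enumerate}
\end{theorem}

We have not tried to optimize the exponents. Two choices of $w$ are of
particular interest.

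\begin{corollary}\label{corMain}
Fix an integer $c\ge1$ and let $h\to\infty$.
\begin{enumerate}
\item For $w=4c$, the polytope $\PP_{h,w}$ has a refutation of polynomial size,
and every refutation of depth at most $n^c$ has size $2^{\Omega(n^{1/26})}$.
\item For $w=\lceil\sqrt h\,\rceil$, let $S$ be the smallest size of a
refutation of $\PP_{h,w}$. For large $h$, every refutation of size at most
$S^c$ has depth at least $S^{1/48}$ and at least $2^{\Omega(n^{1/78})}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $h=\Theta(n^{1/26})$. In the second case $n=\Theta(h^{39})$,
so $S^c\le n^{12cw}=2^{O(\sqrt h\log h)}\le2^{h/6-7}$ for large $h$. The depth
therefore exceeds $n^{w/4}\ge S^{1/48}$, and $w=\Theta(n^{1/78})$.
\end{proof}

For example, let $w\ge4$ and take any refutation of $\PP_{h,w}$ that only
branches on fractional variables, such as one found by full strong branching.
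Its depth is at most $n$. Hence each of its compressions in the sense
of~\cite{MPX} has more than $2^{h/6-7}$ nodes, and so does the output of any
other procedure that keeps the depth at most $n^{w/4}$.

A solver may also keep its linear programs small by removing inequalities that
it no longer needs. The next definition allows this.

\begin{definition}
An {\bf $s$-row refutation} of $\PP$ is a BB tree in which each node $v$
carries a set $K(v)$ of at most $s$ inequalities, subject to three conditions.
The set is empty at the root. At any other node $v$, each member of $K(v)$
belongs to the set of the parent or is the branching inequality leading to $v$.
At a leaf $v$, no point of $\PP$ satisfies all of $K(v)$.
\end{definition}

A refutation of depth $s$ is an $s$-row refutation. The inequalities that
define $\PP$ are always available and are not counted.

\begin{theorem}\label{thRows}
If $1\le s\le n^{w/4-1}$, then every $s$-row refutation $T$ of $\PP_{h,w}$
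satisfies $\log|T|\ge(h/6-8)/\log(s+2)$.
\end{theorem}

Cutting plane proofs are a special case. A {\bf split cut refutation} of length
$\ell$ and space $s$ is a sequence $K_0=\emptyset,K_1,\dots,K_\ell$ of sets of
at most $s$ rational inequalities such that no point of $\PP$ satisfies
$K_\ell$. We require $K_i\subseteq K_{i-1}\cup\{g_i\}$, where $g_i$ is valid on
both sides of some disjunction applied to the points of $\PP$ that satisfy
$K_{i-1}$. This covers cutting planes proofs that store $s$ inequalities with
arbitrary coefficients, and resolution proofs that store $s$ clauses.

\begin{corollary}\label{corSpace}
Fix an integer $c\ge1$ and let $w=4c+8$. The clauses of $\PP_{h,w}$ have a
resolution refutation of length polynomial in $n$, but every split cut
refutation of space at most $n^c$ has length $2^{\Omega(n^{1/26}/\log n)}$.
\end{corollary}

\begin{proof}
For $i=1,\dots,\ell$, scale $g_i$ to have integer data and branch on it. On the
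side where $g_i$ fails, apply the disjunction that justifies $g_i$, which gives
two empty leaves. On the other side keep $K_i$ and continue. The result is an
$(n^c+2)$-row refutation of size $4\ell+1$. Now apply Theorems~\ref{thMain}
and~\ref{thRows}.
\end{proof}

\section{Lower bounds for shallow trees}\label{secLift}

\subsection{Systems, strategies and their polytopes}

Let $\Sigma:=\mathbb{F}_2^3$. A {\bf system} $\Phi$ consists of a set $V$ of
$N$ variables with values in $\Sigma$ and a list of constraints, each of which
is a relation on at most five variables. A partial assignment {\bf violates} a
constraint if it assigns all variables of the constraint and the relation
fails.

\begin{definition}
A {\bf $(w,L)$-strategy} for $\Phi$ is a partially ordered set of
{\bf positions}. Each position $\gamma$ carries a partial assignment
$\alpha_\gamma$ with domain $I_\gamma\subseteq V$, and $\alpha_{\gamma'}$
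extends $\alpha_\gamma$ whenever $\gamma'\ge\gamma$. We require:
\begin{itemize}
\item[(S1)] Some position has the empty assignment, and no $\alpha_\gamma$
violates a constraint.
\item[(S2)] If $I_\gamma\subseteq I\subseteq V$ and $|I|\le L$, then some
$\gamma'\ge\gamma$ has $I_{\gamma'}=I$.
\item[(S3)] If $\gamma'\ge\gamma$, $J\subseteq I_{\gamma'}$ and $|J|\le w$,
then some $\gamma''\ge\gamma$ has
$\alpha_{\gamma''}=\alpha_\gamma\cup\alpha_{\gamma'}|_J$.
\end{itemize}
\end{definition}

Conditions (S1) and (S2) describe an adversary who can answer $L$ queries
without violating a constraint. Condition (S3) says that any $w$ answers which
the adversary might give later are already acceptable now. The definition thus
interpolates between adversaries for decision trees ($w=0$) and those for
resolution width~\cite{AD} ($w=L$).

We now turn $\Phi$ into a polytope. Put
\[
\lambda:=N^4,\qquad m:=\lambda^3,\qquad n:=4Nm=4N^{13}.
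\]
Each {\bf cell} $(\nu,j)\in V\times[m]$ has one {\bf pointer coordinate} and
three {\bf table coordinates}. The intended value of $\nu$ is the table entry
of a cell $(\nu,j)$ whose pointer coordinate is one. A {\bf pattern} is a
triple $(J,p,\beta)$ with $J\subseteq V$, $p\in[m]^J$ and $\beta\in\Sigma^J$.
There are
\[
\Lambda:=(8m+1)^N
\]
patterns. The {\bf clause of the pattern} has $4|J|$ literals. It is false
exactly when, for each $\nu\in J$, the cell $(\nu,p_\nu)$ has pointer
coordinate $1$ and table coordinates $\beta_\nu$. The clausal polytope
$\PP(\Phi)\subseteq[0,1]^n$ has two kinds of clauses:
\begin{itemize}
\item for each $\nu\in V$, the clause stating that one of the $m$ pointer
coordinates of $\nu$ is one;
\item the clause of each pattern $(J,p,\beta)$ in which $J$ is the variable set
of a constraint and $\beta$ violates that constraint.
\end{itemize}

\begin{theorem}\label{thLift}
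Let $N$ be larger than a suitable absolute constant. Suppose that $\Phi$ has a
$(w,L)$-strategy, where $w\ge1$ is an integer and $L\le N$. Then every
refutation $T$ of $\PP(\Phi)$ of depth at most $\lambda^w/2$ satisfies
\[
\log|T|>\frac{L-12}{w+1}-1 .
\]
\end{theorem}

\subsection{Three lemmas}

A pointer vector $p\in[m]^V$ and a table $y\in\Sigma^{V\times[m]}$ define a
point $\xx(p,y)\in\{0,1\}^n$. Its table coordinates are $y$, and its pointer
coordinates are one exactly on the cells $(\nu,p_\nu)$. Let $y[p]\in\Sigma^V$
be the assignment $\nu\mapsto y_{\nu,p_\nu}$. Every affine function of
$\xx(p,y)$ has the form $\varphi(p)+\psi(y)$.

A nonempty set $X\subseteq[m]^V$ is {\bf $(I,\theta)$-spread} if its elements
agree on $I$ and, for each $J\subseteq V\setminus I$, at most
$\theta^{-|J|}|X|$ of them share any one restriction to $J$. A subset that
contains at least half of such a set is $(I,\theta/2)$-spread.

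\begin{lemma}\label{lemCore}
Let $\theta\ge1$, and let $B\subseteq[m]^V$ be a nonempty set whose elements
agree on $I$. There are $J\subseteq V\setminus I$ and an
$(I\cup J,\theta)$-spread set $B'\subseteq B$ with $|B'|\ge\theta^{-|J|}|B|$.
\end{lemma}

\begin{proof}
Choose an inclusion-maximal $J\subseteq V\setminus I$ for which some
$B'\subseteq B$ with $|B'|\ge\theta^{-|J|}|B|$ is constant on $J$; the empty
set has this property. Let $J'$ be nonempty and disjoint from $I\cup J$. By
maximality, fewer than $\theta^{-|J|-|J'|}|B|\le\theta^{-|J'|}|B'|$ elements of
$B'$ share a restriction to $J'$.
\end{proof}

Given a set $Y$ of tables and a function $\psi:Y\to\mathbb R$, define
\[
Y(y,p,J):=\{y'\in Y:\ \psi(y')\ge\psi(y)\text{ and }y'[p]=y[p]\text{ on }J\}.
\]

\begin{lemma}\label{lemRare}
For every $t>0$, fewer than $\Lambda t$ tables $y\in Y$ satisfy $|Y(y,p,J)|<t$
for some $p\in[m]^V$ and $J\subseteq V$.
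\end{lemma}

\begin{proof}
Charge each such $y$ to the pattern $(J,p|_J,y[p]|_J)$. Among the tables
charged to one pattern, let $y$ minimize $\psi$. All of them lie in the
corresponding set $Y(y,p,J)$, so there are fewer than $t$.
\end{proof}

The third lemma is a version of the full range lemma of~\cite{LMMPZ}. We derive
it from Janson's inequality~\cite[Theorem~2.14]{JLR}, in the following form.
Let $R$ contain the elements of a finite set independently at random, and let
$\mathcal A$ be a family of nonempty subsets. Let $\mu$ be the expected number
of members of $\mathcal A$ contained in $R$. Let $\Delta$ be the sum of
$\Pr[A\cup A'\subseteq R]$ over all ordered pairs of intersecting members,
including $A=A'$. Then $R$ contains no member with probability at most
$\exp(-\mu^2/(2\Delta))$.

\begin{lemma}\label{lemRange}
Let $N$ be sufficiently large. Let $X$ be $(I,\lambda/2)$-spread, and let $Y$
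contain at least a $\lambda^{-10N^2}$ fraction of all tables. For each $p\in X$
let $\beta_p$ be an assignment to a subset of $V\setminus I$. Then $y[p]$
extends $\beta_p$ for some $(p,y)\in X\times Y$.
\end{lemma}

\begin{proof}
We may assume that $\ell:=|V\setminus I|\ge1$ and that each $\beta_p$ assigns
all of $V\setminus I$. Choose a table $y$ uniformly at random, and say that it
\emph{fails} if $y[p]$ extends $\beta_p$ for no $p\in X$. It suffices to show
that this has probability less than $\lambda^{-10N^2}$.

Fix a cell $(\nu,j)$ with $\nu\notin I$, and reset $\beta_p(\nu)$ to $0$ for
all $p$ with $p_\nu=j$. This does not decrease the probability of failure.
Indeed, condition on all other cells. The remaining cell matters only if no $p$
with $p_\nu\ne j$ has its target values and some $p$ with $p_\nu=j$ has its
target values on all other variables. In that case the conditional probability
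of failure is at most $7/8$ before the change and exactly $7/8$ after it.
Repeating this for all cells, we may assume that every $\beta_p$ is zero.

Apply Janson's inequality to the set $R$ of cells with entry $0$ and the sets
$\{(\nu,p_\nu):\nu\notin I\}$ for $p\in X$. We have $\mu=8^{-\ell}|X|$. A pair
$p,p'$ whose set of agreement outside $I$ is $J\ne\emptyset$ contributes
$8^{|J|-2\ell}$ to $\Delta$. For given $p$ and $J$ there are at most
$(2/\lambda)^{|J|}|X|$ such $p'$. Hence
\[
\Delta\le\mu^2\bigl((1+16/\lambda)^N-1\bigr)\le32N\mu^2/\lambda .
\]
So $y$ fails with probability at most $\exp(-N^3/64)$, which is less than
$N^{-40N^2}=\lambda^{-10N^2}$ for large $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thLift}}

Suppose that the conclusion fails, and put $r:=\lfloor\log|T|\rfloor$. Then
\begin{equation}\label{eqBudget}
r(w+1)+8\le L-w-5 .
\end{equation}
We walk down $T$ and reach a contradiction at a leaf.

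\medskip
\noindent\emph{States.}
A {\bf state} $(\gamma,X,Y)$ consists of a position, a nonempty set $X$ of
pointer vectors that agree on $I_\gamma$, and a nonempty set $Y$ of tables,
such that $y[p]$ extends $\alpha_\gamma$ for all $(p,y)\in X\times Y$. It is
{\bf weak} if $X$ is $(I_\gamma,\lambda)$-spread and {\bf strong} if $X$ is
$(I_\gamma,\lambda^2)$-spread. A state $(\gamma',X',Y')$ {\bf follows} it if
$\gamma'\ge\gamma$, $X'\subseteq X$ and $Y'\subseteq Y$. For a set $X$ whose
elements agree on $I$, put
\begin{equation}\label{eqMass}
\mass(X,I):=\frac{|X|\,\lambda^{2|I|}}{m^N}\le\lambda^{-|I|},
\end{equation}
where the inequality holds because $|X|\le m^{N-|I|}$. The mass of a state is
$\mass(X,I_\gamma)$.

An inequality is {\bf protected} in $(\gamma,X,Y)$ if each $p\in X$ has a set
$J(p)\subseteq V$ of size at most $w+5$ with the following property:
\begin{quote}
if $y\in Y$, and some $\gamma'\ge\gamma$ has $J(p)\subseteq I_{\gamma'}$ and
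$\alpha_{\gamma'}=y[p]$ on $J(p)$, then $\xx(p,y)$ satisfies the inequality.
\end{quote}
Protection passes to every state that follows. An inequality that holds on all
of $X\times Y$ is protected, with $J(p)=\emptyset$.

The initial state consists of a position with the empty assignment, all pointer
vectors and all tables. It is strong and has mass one. All inequalities of
$\PP(\Phi)$ are protected in it. The bounds and the pointer clauses hold at
every $\xx(p,y)$. For the clause of a pattern $(J,p',\beta)$, take $J(p)=J$ and
use (S1).

\medskip
\noindent\emph{Moves.}
We change the state by three kinds of moves. Each produces a state that follows
the current one, and multiplies the mass and $|Y|$ by at least the factors
below.
\[
\begin{array}{l|c|c|c}
\text{move}&\text{type of state}&\text{mass}&|Y|\\ \hline
\text{entry}&\text{strong to weak}&\lambda^{-w}&\lambda^{-w}\Lambda^{-1}\\
\text{halving}&\text{strong to weak}&1/2&1/2\\
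\text{restoration}&\text{weak to strong}&1/2&(2\Lambda)^{-1}
\end{array}
\]
A halving keeps the position and at least half of each of $X$ and $Y$. The
other two moves are constructed below. We will make at most $r$ entries and at
most $q:=\lceil\log(n+1)\rceil+1$ halvings, with one restoration after each.
For large $N$ we have $4^q\le\lambda^8$, $q\le N$ and
$\Lambda\le\lambda^{4N}$. Also $2r\le L\le N$. So throughout the process,
\begin{equation}\label{eqInv}
\mass(X,I_\gamma)\ge\lambda^{-r(w+1)-8},\qquad
|I_\gamma|\le L-w-5,\qquad
\frac{|Y|}{8^{Nm}}\ge\lambda^{-L}\Lambda^{-2r-q}\ge2\lambda^{-10N^2}.
\end{equation}
The second bound follows from the first by~\eqref{eqBudget}
and~\eqref{eqMass}.

\medskip
\noindent\emph{Step 1: restoration.}
Let $(\gamma,X,Y)$ be the weak state produced by an entry or a halving, and put
$I:=I_\gamma$. Call $p\in X$ \emph{good} if there are
$J(p)\subseteq V\setminus I$ and an $(I\cup J(p),\lambda^2)$-spread set
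$X_p\subseteq X$ that contains $p$ and satisfies
$|X_p|\ge\frac12\lambda^{-2|J(p)|}|X|$. More than half of $X$ is good.
Otherwise, Lemma~\ref{lemCore} with $\theta=\lambda^2$ would find good elements
among those that are not good. Hence the good elements form an
$(I,\lambda/2)$-spread set.

For good $p$ we have $\mass(X_p,I\cup J(p))\ge\frac12\mass(X,I)$. This loss is
allowed for in~\eqref{eqInv}, so $|I\cup J(p)|\le L$ by~\eqref{eqMass}. By (S2)
there is $\gamma_p\ge\gamma$ with domain $I\cup J(p)$.

By Lemma~\ref{lemRare} with $\psi=0$, more than half of the tables $y\in Y$
satisfy $|Y(y,p,J)|\ge|Y|/(2\Lambda)$ for all $p$ and $J$.
Lemma~\ref{lemRange} gives such a table $y$ and a good $p$ with
$y[p]=\alpha_{\gamma_p}$ on $J(p)$. Then $(\gamma_p,X_p,Y(y,p,J(p)))$ is the
required strong state.

\medskip
\noindent\emph{Step 2: descending the tree.}
At each internal node, call the child with the smaller subtree \emph{light} and
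the other child \emph{heavy}, breaking ties arbitrarily. Any path from the root
enters at most $r$ light children.

Suppose that we are at a node $v_0$ with a strong state $(\gamma,X,Y)$ that
protects all inequalities defining $\QQ(v_0)$. Put $I:=I_\gamma$, $X_0:=X$ and
$Y_0:=Y$. Let $v_0,v_1,\dots$ be the path that always takes the heavy child.
We move along this path with states $(\gamma,X_j,Y_j)$ that protect all
inequalities defining $\QQ(v_j)$.

Let $v_j$ be an internal node. Write the branching inequality of its light
child as $\varphi(p)+\psi(y)\ge0$. An {\bf entry} is a move to a weak state
$(\gamma',X',Y')$ that follows $(\gamma,X_j,Y_j)$, such that this inequality
holds on $X'\times Y'$ and
\[
\mass(X',I_{\gamma'})\ge\lambda^{-w}\mass(X,I),\qquad
|Y'|\ge\lambda^{-w}\Lambda^{-1}|Y| .
\]
If an entry exists, we take it, restore, and start Step~2 again at the light
child. All inequalities of that child are then protected.

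Suppose that no entry exists. We show that a small deletion from $X_j$ and
$Y_j$ protects the inequality of the heavy child. Let $X_{j+1}$ consist of
those $p\in X_j$ for which there are $J(p)\subseteq V\setminus I$ with
$|J(p)|\le w$ and an $(I\cup J(p),\lambda)$-spread set $X_p\subseteq X_j$ such
that
\[
p\in X_p,\qquad \varphi(p)=\min_{p'\in X_p}\varphi(p'),\qquad
|X_p|\ge\lambda^{-w-|J(p)|}|X| .
\]
We claim that $B:=X_j\setminus X_{j+1}$ has fewer than $\lambda^{-w}|X|$
elements. If not, Lemma~\ref{lemCore} with $\theta=\lambda$ gives $J$ and an
$(I\cup J,\lambda)$-spread set $B'\subseteq B$ with
\[
\lambda^{-w-|J|}|X|\le|B'|\le\lambda^{-2|J|}|X| .
\]
The upper bound holds because $X$ is $(I,\lambda^2)$-spread. Thus $|J|\le w$,
and a minimizer of $\varphi$ over $B'$ belongs to $X_{j+1}$, a contradiction.

Let $Y_{j+1}$ consist of those $y\in Y_j$ with
$|Y_j(y,p,J)|\ge\lambda^{-w}\Lambda^{-1}|Y|$ for all $p$ and $J$. By
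Lemma~\ref{lemRare}, this deletes fewer than $\lambda^{-w}|Y|$ tables.

Now let $(p,y)\in X_{j+1}\times Y_{j+1}$, and suppose that some
$\gamma'\ge\gamma$ has $J(p)\subseteq I_{\gamma'}$ and $\alpha_{\gamma'}=y[p]$
on $J(p)$. By (S3) there is $\gamma''\ge\gamma$ with assignment
$\alpha_\gamma\cup y[p]|_{J(p)}$. If $\varphi(p)+\psi(y)\ge0$ held, then it
would hold on all of $X_p\times Y_j(y,p,J(p))$, and moving to
\[
\bigl(\gamma'',\,X_p,\,Y_j(y,p,J(p))\bigr)
\]
would be an entry. So $\xx(p,y)$ violates the inequality of the light child.
Being integral, it satisfies the inequality of the heavy child. That inequality
is therefore protected in $(\gamma,X_{j+1},Y_{j+1})$, and we move to $v_{j+1}$.

We now use the depth bound. The path $v_0,v_1,\dots$ has at most $\lambda^w/2$
edges, so at all times $|X_j|\ge|X|/2$ and $|Y_j|\ge|Y|/2$. If we reach its
leaf without an entry, the deletions together form one halving, and we restore.
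Thus, after at most $r$ entries and one halving, we are at a leaf $v$ with a
strong state that protects every inequality defining $\QQ(v)$.

\medskip
\noindent\emph{Step 3: the leaf.}
Since $\QQ(v)=\emptyset$, Farkas' lemma and Carath\'eodory's theorem give at
most $n+1$ of its inequalities that, after positive scaling, read
$g_e(\xx)\ge0$ for $e\in E$ and satisfy $\sum_{e\in E}g_e\equiv-1$. We shrink
$E$ and the state while keeping $\sum_{e\in E}g_e$ negative on $X\times Y$.

Split $E$ as evenly as possible into $E_1$ and $E_2$. Write
$\sum_{e\in E_1}g_e=\varphi(p)+\psi(y)$, and let $\varphi^*$ and $\psi^*$ be
medians of $\varphi$ on $X$ and of $\psi$ on $Y$. If $\varphi^*+\psi^*<0$, keep
the elements with $\varphi\le\varphi^*$ and $\psi\le\psi^*$, and replace $E$ by
$E_1$. Otherwise keep those with $\varphi\ge\varphi^*$ and $\psi\ge\psi^*$. On
them the sum over $E_1$ is nonnegative, so we may replace $E$ by $E_2$. In both
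cases we have made a halving, and we restore.

After at most $\lceil\log(n+1)\rceil$ rounds, one protected inequality is
violated on all of $X\times Y$, where $(\gamma,X,Y)$ is a strong state. Let
$J(p)$ be the sets that witness its protection. By~\eqref{eqInv} and (S2), each
$p\in X$ has a position $\gamma_p\ge\gamma$ with domain $I_\gamma\cup J(p)$.
Lemma~\ref{lemRange} gives $(p,y)\in X\times Y$ with $y[p]=\alpha_{\gamma_p}$
on $J(p)\setminus I_\gamma$. The two also agree on $I_\gamma$. By protection,
$\xx(p,y)$ satisfies the inequality. This contradiction proves
Theorem~\ref{thLift}.\qed

\section{The hard instances}\label{secConstruction}

We need a system that has a $(w,L)$-strategy with $L$ much larger than $w$, but
can be refuted by reasoning about $O(w)$ variables at a time. We start from a
formula that is easy to refute by propagation and hard for decision trees.
Then we hide its variables.

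\subsection{Pyramids}

The pyramid of height $h$ has the vertices $u=(i,j)\in\ZZ^2_{\ge0}$ with
$i+j\le h$. Those with $i+j=h$ are {\bf sources}. The pyramid formula has a
Boolean variable $z_u$ for each vertex and the clauses
\[
z_u\ \ (u\text{ a source}),\qquad
\lnot z_{(i+1,j)}\lor\lnot z_{(i,j+1)}\lor z_{(i,j)}\ \ (i+j<h),\qquad
\lnot z_{(0,0)} .
\]
Each variable occurs in at most three clauses. We write every clause as a
triple of literals, repeating the literal of a unit clause, and we write
$u\in C$ if $z_u$ occurs in $C$.

A {\bf path} goes from $(0,0)$ to a source by increasing one coordinate by one
at each step. Given a partial assignment $\sigma$ of bits to vertices, a path
is {\bf open} if it has no vertex of value $1$. Call $\sigma$ {\bf safe} if an
open path exists and every open path contains all vertices of value $0$. The
empty assignment is safe. The next lemma adapts Cook's pebbling
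argument~\cite{Cook}.

\begin{lemma}\label{lemPyramid}
A safe assignment can be extended to any further vertex so that it stays safe.
A safe assignment to at most $h$ vertices falsifies no clause.
\end{lemma}

\begin{proof}
Give the new vertex the value $1$ if some open path avoids it, and the value
$0$ otherwise. This preserves safety.

Let $\sigma$ be safe, and fix an open path $W$. Then $\sigma$ extends to the
assignment that is $0$ exactly on $W$. This assignment falsifies only the
clause of the source at which $W$ ends. If $\sigma$ falsifies that clause, then
every open path ends at this source. For each of the first $h$ vertices of $W$,
consider the ray that leaves it in the direction not taken by $W$ and continues
straight to a source. As $W$ is monotone, these $h$ rays are disjoint from $W$
and from each other. Each completes an initial part of $W$ to a path that ends
at another source, so each contains a vertex of value $1$. Hence $\sigma$
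assigns at least $h+1$ vertices.
\end{proof}

\subsection{Hiding the variables}

Put $k:=2w+1$. We define a system $\Phi_{h,w}$, with all arithmetic over
$\mathbb F_2$. For $a\in\Sigma$, let $a(1),a(2),a(3)$ be its coordinates. For
$c\in\Sigma$, let $\rho(c):\Sigma\to\Sigma$ shift the coordinates cyclically by
the number of ones in $c$. Each of the three cyclic shifts arises in this way.
Put $\delta_1:=1$ and $\delta_i:=0$ for $i\ne1$.

Each vertex $u$ has variables $b_{u,1},\dots,b_{u,k}$. They represent $z_u$ by
the sum $B_u:=\sum_i b_{u,i}(1)$. Each clause $C$ has a {\bf gadget} with its
own variables
\[
a_{t,i}\ \ (0\le t\le k,\ i\in[k]),\qquad
c_t\ \ (t\in[k]),\qquad
e_{t,i}\ \ (t\in[k],\ i\in[k-1]).
\]
We set $e_{t,0}=e_{t,k}=0$, and we call the variables $a_{0,i}$ the
{\bf inputs}. For $i,t\in[k]$ and $j\in[3]$, the constraints for $C$ are
\begin{align}
a_{0,i}(j)&=
\begin{cases}
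b_{u,i}(1)&\text{if the $j$th literal of $C$ is }z_u,\\
b_{u,i}(1)+\delta_i&\text{if the $j$th literal of $C$ is }\lnot z_u,
\end{cases}\label{eqLink}\\
a_{t,i}&=\rho(c_t)\,a_{t-1,i}+e_{t,i-1}+e_{t,i},\label{eqTransfer}\\
a_{k,i}(1)&=\delta_i.\label{eqOutput}
\end{align}
We call the constraints~\eqref{eqLink} {\bf links}. Each constraint involves at
most five variables. The system has $N=\Theta(h^2w^2)$ variables. A gadget has
$2k^2+k$ variables and $k^2+4k$ constraints, so there are at most $N$
constraints.

To interpret the gadget, put $A_t:=\sum_i a_{t,i}$. By~\eqref{eqLink}, $A_0$
lists the truth values of the three literals under $z_u=B_u$.
Summing~\eqref{eqTransfer} over $i$ gives $A_t=\rho(c_t)A_{t-1}$,
and~\eqref{eqOutput} gives $A_k(1)=1$. So the gadget shows that $A_0\ne0$ by
rotating a true literal into the first coordinate. Both the truth values and
the rotation are divided into $k$ shares.

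In a gadget, {\bf column} $i$ is the set $\{a_{0,i},\dots,a_{k,i}\}$ and
{\bf layer} $t$ is the set $\{c_t,e_{t,1},\dots,e_{t,k-1}\}$.

\begin{lemma}\label{lemRepair}
Take an assignment to a gadget that satisfies~\eqref{eqTransfer}
and~\eqref{eqOutput}, and let $t\in[k]$ and $\emptyset\ne G\subseteq[k]$.
Change the inputs $a_{0,i}$ with $i\in G$ in any way such that $A_0\ne0$. Then
\eqref{eqTransfer} and~\eqref{eqOutput} can be restored by changing only
layer~$t$ and non-input variables in the columns indexed by $G$.
\end{lemma}

\begin{proof}
Choose $c_t$ so that $\rho(c_k)\cdots\rho(c_1)A_0$ has first coordinate $1$.
For $\tau=1,\dots,t-1$ and $i\in G$, recompute $a_{\tau,i}$
from~\eqref{eqTransfer}. Fix $g\in G$. Keep $a_{t,i}$ for $i\ne g$, and choose
$a_{t,g}$ so that $A_t=\rho(c_t)A_{t-1}$. Set
\[
e_{t,i}:=\sum_{i'\le i}\bigl(a_{t,i'}+\rho(c_t)\,a_{t-1,i'}\bigr).
\]
This is consistent with $e_{t,0}=e_{t,k}=0$, and it
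gives~\eqref{eqTransfer} for the index $t$. For $\tau=t+1,\dots,k$, recompute
$a_{\tau,g}$ from~\eqref{eqTransfer}. Now all of~\eqref{eqTransfer} holds, so
$A_k(1)=1=\sum_i\delta_i$. The values $a_{k,i}$ with $i\ne g$ are unchanged and
satisfy~\eqref{eqOutput}. Hence so does $a_{k,g}$.
\end{proof}

\begin{proposition}\label{propStrategy}
$\Phi_{h,w}$ has a $(w,L)$-strategy with $L=hw/3$.
\end{proposition}

\begin{proof}
The \emph{region} of a vertex $u$ consists of $b_{u,1},\dots,b_{u,k}$ and all
variables in the gadgets of clauses $C\ni u$. Each variable lies in at most
three regions. The \emph{load} of $u$ under a set $I\subseteq V$ is the number
of variables of $I$ in its region. The \emph{track} $(u,i)$ consists of
$b_{u,i}$ and column $i$ of each of these gadgets. If the load of $u$ is less
than $k$, then $I$ misses some track of $u$, and it misses some layer in the
gadget of each $C\ni u$.

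Let $\sigma$ be a partial assignment to the vertices, and let $\alpha$ be a
partial assignment to $V$ with domain $I$. Call $(\sigma,\alpha)$ \emph{legal}
if there are a total assignment $\omega$ extending $\alpha$ and indices
$i_u\in[k]$, one for each $u\notin\dom\sigma$, such that:
\begin{itemize}
\item each track $(u,i_u)$ is disjoint from $I$;
\item $\omega$ satisfies all constraints, except possibly the links that
involve one of the variables $b_{u,i_u}$;
\item $B_u=\sigma(u)$ under $\omega$ for every $u\in\dom\sigma$.
\end{itemize}
We call $\omega$, with these indices, a \emph{witness}. A position is a legal
pair $(\sigma,\alpha)$ in which $|I|\le L$, the assignment $\sigma$ is safe,
and $\dom\sigma$ is the set of vertices of load greater than $w$. We order
positions by extension in both components.

\smallskip
\noindent\emph{Claim. Let $(\sigma,\alpha)$ be a position. Let $\alpha^+$
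extend $\alpha$ to at most $w$ further variables, with $|\dom\alpha^+|\le L$,
and suppose that $(\sigma,\alpha^+)$ is legal. Then $(\sigma^+,\alpha^+)$ is a
position for some extension $\sigma^+$ of $\sigma$.}

\smallskip
Measure loads under $I^+:=\dom\alpha^+$. At most $3L/(w+1)\le h$ vertices have
load greater than $w$. Those outside $\dom\sigma$ have load at most $2w<k$. We
add them to $\sigma$ one at a time using Lemma~\ref{lemPyramid}, so that the
assignment stays safe and falsifies no clause.

When $u$ is added, we update the witness as follows. First change $b_{u,i_u}$
so that $B_u$ has the value given to $u$. Then consider each clause $C\ni u$
and each $j\in[3]$. If the $j$th literal belongs to $u$, set $a_{0,i_u}(j)$ so
that its link holds. If it belongs to a vertex $u'$ that is still unassigned,
set $a_{0,i_{u'}}(j)$ so that $A_0(j)=1$; the only link affected is exempt. Now
$A_0(j)$ is the truth value of the $j$th literal if its vertex is assigned, and
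it is $1$ otherwise. Since $C$ is not falsified, $A_0\ne0$. The inputs that we
set lie in columns missed by $I^+$, and $I^+$ misses a layer of the gadget. So
Lemma~\ref{lemRepair} repairs the gadget without changing $\alpha^+$. This
preserves legality and proves the claim.

\smallskip
\noindent\emph{Proof of (S1).}
The pair of empty assignments is a position. As a witness, take $i_u=1$ for all
$u$, set $a_{t,1}=(1,0,0)$ for all $t$ in every gadget, and set all other
variables to zero. In any position, a constraint that fails under the witness
involves a variable $b_{u,i_u}\notin I$. So $\alpha$ violates no constraint.

\smallskip
\noindent\emph{Proof of (S2).}
It suffices to add one variable $\nu\notin I$ to a position $(\sigma,\alpha)$
with $|I|+1\le L$. Suppose that $\nu$ lies in a track $(u,i_u)$ of the witness.
The load of $u$ under $I\cup\{\nu\}$ is at most $w+1<k$, so some track $(u,i')$
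misses $I\cup\{\nu\}$. For each failing link that involves $b_{u,i_u}$, say for
the $j$th literal of $C$, flip both $a_{0,i_u}(j)$ and $a_{0,i'}(j)$ in the
gadget of $C$. This leaves $A_0$ unchanged, and hence nonzero. Repair these
gadgets by Lemma~\ref{lemRepair}, with $G=\{i_u,i'\}$ and a layer missed by
$I$. We obtain a witness in which $i'$ replaces $i_u$.

After doing this for each such $u$, none of the tracks $(u,i_u)$ contains
$\nu$. Extend $\alpha$ by the value of $\nu$ in the witness. The resulting pair
is legal, and the claim applies.

\smallskip
\noindent\emph{Proof of (S3).}
Let $(\sigma',\alpha')\ge(\sigma,\alpha)$ be positions, and let
$J\subseteq\dom\alpha'$ with $|J|\le w$. Take a witness for
$(\sigma',\alpha')$. For $u\notin\dom\sigma'$, keep its index $i_u$. Each
$u\in\dom\sigma'\setminus\dom\sigma$ has load at most $2w<k$ under $I\cup J$,
so we can choose a track $(u,i_u)$ that misses $I\cup J$. With these indices,
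the same total assignment is a witness for $(\sigma,\alpha\cup\alpha'|_J)$.
Since $|I\cup J|\le|\dom\alpha'|\le L$, the claim applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thMain}}

Let $\PP_{h,w}:=\PP(\Phi_{h,w})$. Then $n=4N^{13}=\Theta((hw)^{26})$. By the
choice of $h_0$, we may assume that $N$ is as large as needed. The number of
clauses is at most $N+N(8m)^5\le n^5$.

For the lower bound, note that $n^{w/4}\le N^{4w}/2=\lambda^w/2$ and
$hw/3\le N$. By Theorem~\ref{thLift} and Proposition~\ref{propStrategy}, a
refutation $T$ of depth at most $n^{w/4}$ satisfies
\[
\log|T|>\frac{hw/3-12}{w+1}-1\ge\frac h6-7 .
\]

For the upper bound, order the clauses of the pyramid formula from the sources
to $(0,0)$, with $\lnot z_{(0,0)}$ last. For each clause in turn, list the
relations
\[
A_k\ne0,\quad A_{k-1}\ne0,\quad\dots,\quad A_0\ne0
\]
on its gadget. Follow them by $B_u=1$ if the clause has the positive literal
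$z_u$, and by the false relation on no variables if it is the last clause. The
list has at most $N$ relations, each on a set $U$ of at most $k$ variables.

Each listed relation follows from constraints and earlier relations whose
variables lie in a set $U'\supseteq U$ with $|U'|\le4k$. Indeed, $A_k\ne0$
follows from~\eqref{eqOutput}. The relation $A_{t-1}\ne0$ follows from
$A_t\ne0$ and the constraints~\eqref{eqTransfer} with index $t$, which involve
$3k$ variables. The last relation for a clause follows from $A_0\ne0$, the
links, and the earlier relations $B_{u'}=1$ for its negative literals.

We build a tree along one long branch by processing the relations in order. For
a relation on $U$, consider in turn each pattern $(U,p,\beta)$ in which $\beta$
violates the relation. Branch on whether the literals in the clause of the
pattern sum to at least $1$ or to at most $0$. The direction has $4|U|\le8w+4$
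nonzero entries, each $\pm1$. The long branch continues on the first side,
where the clause is now part of the linear program.

On the second side all these literals are fixed to $0$. There we use variable
disjunctions to select a cell and a value for each $\nu\in U'\setminus U$. We
branch on the pointer coordinates of $\nu$ until one is fixed to $1$, and then
on the three table coordinates of that cell. This has $8m+1$ outcomes. In one
of them all pointer coordinates are $0$, and the node is empty. Once cells and
values have been selected for all of $U'$, the values violate a constraint or
an earlier relation. The clause of the corresponding pattern is in the linear
program and all its literals are $0$, so the node is empty. For the final
relation we have $U=\emptyset$, and we attach this variable branching tree
directly to the end of the long branch.

Each relation contributes at most
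$(8m)^{|U|}(8m+1)^{|U'\setminus U|}\le(8m+1)^{4k}$ leaves. The size is thus at
most $2N(8m+1)^{4k}\le n^{4k}\le n^{12w}$.

Finally, every leaf of each variable branching subtree falsifies an original
clause or the clause of an earlier pattern. Read from the leaves upwards, the
subtree gives a resolution derivation of a subclause of its own pattern's
clause, with at most one line per node. The last subtree derives the empty
clause. This gives the resolution refutation.\qed

\section{Trees that discard inequalities}\label{secRows}

An $s$-row refutation can be balanced by the usual centroid argument, because
at most $s$ inequalities pass from any node to its subtree.

\begin{lemma}\label{lemBalance}
If a polytope $\PP$ has an $s$-row refutation $T$ with fewer than $2^t$
internal nodes, where $t\ge0$ is an integer, then it has a refutation with
depth at most $(s+1)t$ and at most $(s+2)^t$ leaves.
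\end{lemma}

\begin{proof}
We use induction on $t$. If $T$ has no internal node, then $\PP$ is empty.
Otherwise the internal nodes form a tree. Choose one of them, $v$, whose
removal leaves components with fewer than $2^{t-1}$ internal nodes each.

Start a new tree by applying, one after another, the disjunctions that produced
the inequalities in $K(v)$. Each time, continue on the side where the
inequality holds. Then apply the disjunction used at $v$. So far the depth is
at most $s+1$ and there are at most $s+2$ leaves.

At a leaf where an inequality of $K(v)$ was reversed, no point satisfies
$K(v)$. Hence $T$ without the descendants of $v$ is an $s$-row refutation of
the polytope at that leaf. The polytope at each of the other two leaves
satisfies $K(v')$ for a child $v'$ of $v$. The subtree at $v'$, with $K(v')$
deleted from all its sets, is an $s$-row refutation of that polytope. Applying
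the induction hypothesis at every leaf completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thRows}]
Put $t:=\lfloor\log|T|\rfloor$, so that $T$ has $(|T|-1)/2<2^t$ internal nodes.
If $t\ge h$, there is nothing to prove. Otherwise Lemma~\ref{lemBalance} gives
a refutation of depth at most $(s+1)h\le sn\le n^{w/4}$ and size less than
$2(s+2)^t$. By Theorem~\ref{thMain}, $2(s+2)^t>2^{h/6-7}$, which gives the
bound.
\end{proof}

\section{Conclusion \& Future Work}

We have shown that the size reduction offered by general disjunctions can
depend on linear programs that are much larger than the input. This happens for
pure 0/1 programs, and even when the small tree only uses directions of
constant support.

Several questions remain. First, can $2^{\Omega(n^{1/26})}$ be raised to
$2^{n^{1-o(1)}}$ while the depth bound still exceeds a given polynomial in the
input size? Second, our instances are built for the purpose. Does a similar
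trade-off occur for the standard formulation of a natural problem? Third, our
small trees have one long branch on which many sparse inequalities accumulate.
This suggests adding to the operations of~\cite{MPX} one that inserts a
disjunction above an existing subtree, so that an inequality is proved once and
used at many leaves. It would be interesting to test such an operation on trees
produced by solvers.

\end{document}
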